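# K-Nearest Neighbor Regression for $L^p$-Valued Covariates under NA Samples: Uniform Rates without Covariance Decay and Their Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the k-nearest neighbor (kNN) regression estimator for negatively associated (NA) pairs whose covariate lies in an $L^p$ space. Under small ball conditions, Hölder continuity of order $\beta$ and moment conditions, we bound the uniform error simultaneously over a range of $k$. No stationarity, mixing or covariance decay is assumed. Suppose that the small ball probabilities behave regularly like $r^q$ and that the kernel behaves like $(1-u)^\alpha$ near $1$, with $0\le\alpha\le1$. For $C\sqrt{n\log n}\le k\le cn$ the rate is then
$$(k/n)^{\beta/q}+\big(\sqrt{n\log n}/k\big)^{(1+\alpha)/2}.$$
For Euclidean designs with $q\ge2$ and $\beta\le1$, this rate is attained for every $\alpha$. In that setting the Epanechnikov kernel is minimax optimal, while the uniform kernel is polynomially slower. For Gaussian curves with small ball exponent $\gamma$, the independent-sample rate $(\log n)^{-\beta/\gamma}$ is retained. We also show that the rate stated by Hu, Wang, Wang and Yu (2022) for $k\asymp\log^2n$ fails for general NA samples. We prove an independent-sample rate for functions of NA Gaussian variables, under a conditional exponential moment.

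**Keywords:** convergence rate; NA samples; functional data; k-nearest neighbor estimator; minimax rate

**MSC:** 62G08; 62G20

## 1. Introduction

In functional data analysis each observation is a curve or a similar infinite-dimensional object; see [1,2]. We consider the model
$$Y=m(\chi)+\epsilon,\qquad E(\epsilon\mid\chi)=0,\tag{1}$$
where $Y$ is real and $\chi$ takes values in a function space $(\mathfrak F,d)$. The aim is to estimate $m$ uniformly on a set $S\subset\mathfrak F$.

For independent samples, Burba et al. [3] obtained pointwise rates for the functional kNN estimator. Kudraszow and Vieu [4] made them uniform on $S$, and Kara et al. [5] obtained rates uniform in $k$. Finite-sample bounds in Euclidean spaces are given in [6,7].

For dependent samples, the usual approach assumes that dependence decays. Ling et al. [8] studied uniform rates under strong mixing, and Gao et al. [9] studied kNN radii under strong mixing. Bouzebda et al. [10] treated kernel estimators for quasi-associated data with decaying covariances. Bouka [11] proved uniform consistency when the covariances of ball indicators decay polynomially and the errors are independent of the covariates. These results do not apply when negative association is the only information about the dependence.

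Negative association, introduced by Joag-Dev and Proschan [12], requires an order. We take $\mathfrak F$ to be a separable closed subspace of $L^p(\nu)$, $1\le p\le\infty$, with the norm distance and the almost everywhere order. The pairs $\xi_i=(\chi_i,Y_i)$ are **NA** if
$$\operatorname{Cov}\big(f(\xi_i,i\in I),\,g(\xi_j,j\in I')\big)\le0\tag{2}$$
for all disjoint finite sets $I,I'$ and all bounded, continuous, increasing $f,g$. Throughout, "increasing" and "decreasing" are meant in the weak sense.

For $\mathfrak F=\ell^2$, condition (2) follows from the coordinate definition of Ko et al. [13] by passing to the limit. Semi-metrics of the form $\|Tx-Ty\|_p$, such as those based on derivatives or on fixed projections, are covered by replacing $\chi_i$ with $T\chi_i$.

The kNN estimator is
$$\hat m_k(x)=\frac{\sum_{i=1}^nY_iK\big(d(\chi_i,x)/H_{n,k}(x)\big)}{\sum_{i=1}^nK\big(d(\chi_i,x)/H_{n,k}(x)\big)},\tag{3}$$
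where $H_{n,k}(x)$ is the smallest radius for which the closed ball $B(x,\cdot)$ contains at least $k$ of the $\chi_i$.

The closest earlier work is that of Hu, Wang, Wang and Yu [14]. For NA samples and $k\asymp\log^2n$, their Theorem 1 states that
$$\sup_{x\in S}|\hat m_k(x)-m(x)|=O_{a.co.}\Big(\phi^{-1}(k/n)^\beta+n^{-1}\sqrt{s_n^2\,\Psi_S(\log n/n)}\Big).\tag{4}$$
Here $\phi$ is the small ball function and $\Psi_S$ is Kolmogorov's entropy. The quantity $s_n^2$ is a sum of absolute covariances of local statistics, of order $n^2/k$ for independent data. Their proof applies an NA exponential inequality to indicators of balls, which are not monotone. We show that (4) can fail, and we replace it by three results.

* Theorem 1 gives an explicit rate under NA alone, simultaneously over a range of $k$. It contains no unknown covariance sum, and its constants do not depend on the dimension of $\mathfrak F$.
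* Theorem 2 gives an independent-sample rate when the data are functions of NA Gaussian variables. This is the type of dependence simulated in [14].
* Theorem 3 shows that Theorem 1 is sharp for Euclidean designs of dimension at least two, including its dependence on the kernel. It also contains the counterexample to (4).

Several tools are borrowed. Comparing a non-monotone function with monotone ones is a classical device for associated variables; see Newman [15]. What is needed here is a dimension-free comparison for radial functions. Theorem 2 uses the Gaussian Hölder inequality of Chen et al. [16]. Our examples are shown to be NA by Gaussian interpolation, in the manner of Pitt [17] and Houdré et al. [18].

Section 2 states the results and Section 3 applies them to two classes of designs. The proofs are in Section 4, and Section 5 lists open questions.

## 2. Assumptions and Main Results

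We write $Z_n=O_{a.co.}(u_n)$ if $\sum_nP(|Z_n|>Cu_n)<\infty$ for some $C$. Let $\Psi_S(r)$ be the logarithm of the least number of open balls of radius $r$ that cover $S$.

Fix $c_0\ge2$, $r_0\in(0,1]$, $\alpha\in[0,1]$ and $\beta>0$. The letters $c,C$ denote positive constants that may change from line to line. In Theorems 1 and 2 they depend only on these four numbers.

**Assumption 1.** The pairs $\xi_i$ all have the law of $(\chi,Y)$. For $x\in S$, the function $\varphi_x(r)=P(d(\chi,x)\le r)$ is continuous.

**Assumption 2.** There are a continuous, strictly increasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, and a decreasing function $D:(0,r_0]\to[1,\infty)$, such that for $x\in S$ and $0<r\le r_0$:

(i) $\phi(r/c_0)\le\varphi_x(r)\le\phi(c_0r)$ and $\phi(r/c_0)<\phi(r)/4$;

(ii) $\varphi_x\big((1+1/D(r))r\big)\le2\varphi_x(r)$ and $D(r/2)\le c_0D(r)$;

(iii) if $\alpha<1$, then $\varphi_x((1+\eta)r)\le(1+D(r)\eta+c_0r^\beta)\varphi_x(r)$ for $0<\eta\le1/D(r)$.

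**Assumption 3.** $K$ vanishes on $(1,\infty)$, and $c_0^{-1}(1-u)^\alpha\le K(u)\le c_0(1-u)^\alpha$ on $[0,1]$, with $0^0=1$. It is locally Lipschitz on $[0,1)$, with $|K'(u)|\le c_0(1-u)^{\alpha-1}$ almost everywhere.

**Assumption 4.** $|m(x)|\le c_0$ and $|m(y)-m(x)|\le c_0d(x,y)^\beta$ whenever $x\in S$ and $d(x,y)\le r_0$.

**Assumption 5.** $EY^2\le c_0$, and $E(|Y|\mid\chi)\le c_0$ almost surely on $\{d(\chi,S)\le r_0\}$.

The last assumption is used only for Theorem 2.

**Assumption 6.** $\xi_i=\Phi(G_{i1},G_{i2},\dots)$, where $\Phi$ is measurable and $(G_{il})$ is a Gaussian array. Each row consists of independent standard normal variables, and $\operatorname{Cov}(G_{il},G_{jl'})\le0$ for $i\ne j$. Moreover, $E(e^{|Y|/c_0}\mid\chi)\le c_0$ almost surely on $\{d(\chi,S)\le r_0\}$.

**Remark 1.** The uniform kernel has $\alpha=0$, and the Epanechnikov kernel has $\alpha=1$. The function $D(r)$ acts as a dimension at scale $r$ and may be unbounded. No entropy assumption is needed. Balls of radius $r/3$ around $r$-separated points of $S$ are disjoint, so
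$$\Psi_S(r)\le-\log\phi\big(r/(3c_0)\big),\qquad 0<r\le r_0.\tag{5}$$

For $n\ge3$ put $h_k=\phi^{-1}(k/n)$, $D_k=D(h_k)$ and
$$a_k=\inf_{1/n\le\rho\le1}\Big\{\rho+\frac{\sqrt{n(\Psi_S(\rho h_k)+\log n)}}{k}\Big\},\qquad
\pi_n=\frac{E\big[Y^2I_{\{Y^2>n/\log n\}}\big]}{\log n}.$$

**Theorem 1.** *Let the $\xi_i$ be NA and let Assumptions 1–5 hold. With probability at least $1-Cn^{-2}-\pi_n$, simultaneously for all $k$ with $k\le n\phi(c)$ and $D_ka_k\le c$,*
$$\sup_{x\in S}|\hat m_k(x)-m(x)|\le C\Big(h_k^\beta+(D_ka_k)^{(1+\alpha)/2}\Big).\tag{6}$$

**Corollary 1.** *For an infinite NA sequence satisfying Assumptions 1–5, almost surely (6) holds for all large $n$ and all these $k$. If $EY^4<\infty$, the probabilities that (6) fails are summable, so the rate is almost complete.*

**Remark 2.** Since the bound is simultaneous in $k$, it applies to any data-driven choice within the stated range. Both results also hold if the pairs $(\chi_i,\epsilon_i)$ are NA instead, with the moment conditions and $\pi_n$ referring to $\epsilon$. To see this, apply them to the response $\epsilon$. The remaining part of $\hat m_k(x)-m(x)$ is at most $c_0H_{n,k}(x)^\beta$, and the proof gives $H_{n,k}(x)\le Ch_k$.

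Next, put
$$b_k=\inf_{1/n\le\rho\le1}\Big\{\sqrt\rho+\sqrt{(\Psi_S(\rho h_k)+\log n)/k}\Big\}.$$

**Theorem 2.** *Let Assumptions 1–6 hold. With probability at least $1-Cn^{-2}$, simultaneously for all $k$ with $k\le n\phi(c)$ and $D_kb_k\le c$,*
$$\sup_{x\in S}|\hat m_k(x)-m(x)|\le C\big(h_k^\beta+D_kb_k\big).$$

**Remark 3.** The map $\Phi$ need not be monotone, and no rate of decay is imposed on the covariances. Suppose that $D$ is bounded, $h_k\ge k/n$ and $\Psi_S(\log n/n)\ge c\log n$. The choice $\rho=\log n/(nh_k)$ then gives the rate $h_k^\beta+\sqrt{\Psi_S(\log n/n)/k}$, which [4] obtained under independence. Theorem 2 also allows the entropy to be evaluated at coarser scales.

For the lower bounds, fix $q\ge2$ and $0<\beta\le1$. Let $\mathfrak F=\mathbb R^q$ with the Euclidean distance, and let $S=[1/3,2/3]^q$. This space can be identified with a space of step functions in $L^2[0,1]$.

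Let $\mathcal P_n$ be the class of identically distributed NA samples of size $n$ such that $\chi$ is uniform on $[0,1]^q$, $|Y|\le1$ and $|m(x)-m(y)|\le|x-y|^\beta$. Constants may now depend on $q$.

**Theorem 3.** *Let $K$ satisfy Assumption 3.*

*(i) If $k\to\infty$ and $k/n\to0$, there are samples in $\mathcal P_n$ for which, with probability tending to one,*
$$\sup_{x\in S}|\hat m_k(x)-m(x)|\ge c\Big((k/n)^{\beta/q}+\min\big\{1,\sqrt{n\log n}/k\big\}^{(1+\alpha)/2}\Big).$$

*(ii) For every estimator $\tilde m$ and all large $n$, some sample in $\mathcal P_n$ satisfies*
$$P\Big(\sup_{x\in S}|\tilde m(x)-m(x)|\ge c(\log n/n)^{\beta/(2\beta+2q)}\Big)\ge1/3.$$

*(iii) Let $q=2$ and $k=\lceil3\log^2n\rceil$. There is an infinite NA sequence, with each $\xi_i$ uniform on $[0,1]^2\times\{-1,1\}$, such that along a subsequence of sample sizes*
$$s_n^2=O(n^2/k)\qquad\text{and}\qquad P\Big(\sup_{x\in S}|\hat m_k(x)-m(x)|\ge c\Big)\to1.$$

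**Remark 4.** In (iii) we have $m=0$, $\varphi_x(r)=\pi r^2$ for small $r$, and $\Psi_S(\log n/n)\sim2\log n$. The hypotheses of [14] therefore hold, with NA understood as in (2) and one correction. Their Assumption 2(ii) cannot hold as printed, since it fails at $u=1$. We read their Assumption 2(i)–(ii) in the customary form: $\phi(r)\to0$ and $\phi(ur)/\phi(r)$ has a limit as $r\to0$.

Along the subsequence, the right side of (4) is $O((\log n)^{-1/2})$. Hence (4) fails, even in probability.

## 3. Examples

### 3.1. Polynomial Small Ball Probabilities

Suppose that $\varphi_x(r)=r^q(f(x)+O(r^\beta))$ uniformly on $S$, where $q>0$ and $f$ is bounded away from $0$ and $\infty$. Then Assumption 2 holds with $\phi(r)=r^q$, a constant $D$, and suitable $c_0,r_0$. Taking $\rho=1/n$ and using (5) gives
$$a_k\le C\sqrt{n\log n}/k,\qquad b_k\le C\sqrt{\log n/k}.$$

**Corollary 2.** *For such designs, the bound of Theorem 1 holds for $C\sqrt{n\log n}\le k\le cn$ in the form*
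$$\sup_{x\in S}|\hat m_k(x)-m(x)|\le C\Big((k/n)^{\beta/q}+\big(\sqrt{n\log n}/k\big)^{(1+\alpha)/2}\Big).$$
*The bound of Theorem 2 holds for $C\log n\le k\le cn$ with right side $C\big((k/n)^{\beta/q}+\sqrt{\log n/k}\big)$.*

Corollary 2 and Theorem 3(i) determine the worst-case error over $\mathcal P_n$. Among sequences with $k\to\infty$ and $k/n\to0$, uniform consistency over $\mathcal P_n$ holds exactly when $k/\sqrt{n\log n}\to\infty$. The best choice of $k$ gives the rate
$$(\log n/n)^{\frac{\beta(1+\alpha)}{4\beta+2q(1+\alpha)}}.$$

For $\alpha=1$ the exponent is $\beta/(2\beta+2q)$, which is minimax by Theorem 3(ii). For the uniform kernel it is $\beta/(4\beta+2q)$, exactly half of the independent-sample exponent. Thus the behavior of the kernel at $1$ changes the exponent under NA, although it does not affect the rate in Theorem 2 for these designs.

### 3.2. Gaussian Curves

Suppose that the marginal law of $\chi$ is Gaussian and that $-\log\varphi_x(r)\asymp r^{-\gamma}$ as $r\to0$, uniformly on $S$. The joint law of the sample need not be Gaussian.

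By Anderson's and the Cameron–Martin inequalities, this condition holds on bounded subsets of the Cameron–Martin space of a centered process whenever it holds at $x=0$. For Brownian motion in $L^p[0,1]$, one has $\gamma=2$. See [19] for these facts.

Assumption 2(i) holds with $\phi(r)=\exp(-r^{-\gamma})$. Gaussian measures are log-concave [20], so $\log\varphi_x$ is concave, and
$$\log\varphi_x((1+\eta)r)-\log\varphi_x(r)\le2\eta\big(\log\varphi_x(r)-\log\varphi_x(r/2)\big)\le C\eta r^{-\gamma}.$$
Hence $\varphi_x$ is continuous, and Assumption 2(ii)–(iii) holds with $D(r)=Cr^{-\gamma}$.

**Corollary 3.** *For an NA sequence with such a design, let Assumptions 3–5 hold, let $EY^4<\infty$, and fix $0<\sigma<1/4$. Then*
$$\max_{n^{1/2+\sigma}\le k\le n^{1-\sigma}}\ \sup_{x\in S}|\hat m_k(x)-m(x)|=O_{a.co.}\big((\log n)^{-\beta/\gamma}\big).$$

Indeed, $h_k\asymp(\log n)^{-1/\gamma}$ and $D_k\asymp\log n$. Take $\rho=(\log n)^{-1-2\beta/\gamma}$. By (5), $\Psi_S(\rho h_k)$ is at most a power of $\log n$. Hence $a_k\le2\rho$ for large $n$, and Corollary 1 applies.

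For $\beta\le1$ this rate is optimal even under independence, as is known from lower bounds of the type in [21]. To check it, fix $x\in S$ and choose $r$ with $\varphi_x(r)=1/(2n)$, so that $r\asymp(\log n)^{-1/\gamma}$. The noiseless samples generated by $m=0$ and by $m=(r-d(\cdot,x))_+^\beta$ coincide with probability at least $1/2$.

The corollary covers the unit Cameron–Martin ball of Brownian motion. For that set $\Psi_S(\log n/n)\asymp n/\log n$, so the condition $\Psi_S(\log n/n)<k/\log n$ of [4,14] fails for every $k=o(n)$.

## 4. Proof of Theorems

We first establish five lemmas. For $U\in\{1,Y^+,Y^-\}$, with sample values $U_i$, and for a function $W$ on $[0,\infty)$, write
$$\Delta_{U,W}(x,r)=\sum_{i=1}^nU_iW\big(d(\chi_i,x)/r\big)-nE\big[UW\big(d(\chi,x)/r\big)\big].$$

**Lemma 1.** *Let $W\ge0$ be $\Lambda$-Lipschitz and vanish on $[2,\infty)$. Put $g(y)=W(d(y,x)/r)$. There is a continuous function $v$ on $\mathfrak F$ such that $v$ and $g+v$ are increasing and take values in $[0,6\Lambda]$.*

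**Proof.** Put
$$a(y)=\min\{\|(y-x)^+\|_p/r,\,2\},\qquad b(y)=\min\{\|(y-x)^-\|_p/r,\,2\}.$$
Then $a$ is increasing and $b$ is decreasing. The positive and negative parts have disjoint supports, so $g=W(|(a,b)|_p)$, where $|\cdot|_p$ is the $\ell^p$ norm on $\mathbb R^2$. If either truncation is active, both sides vanish.

Take $v=\Lambda(a+2-b)$, which has values in $[0,4\Lambda]$. For $y\le y'$,
$$|g(y')-g(y)|\le\Lambda\big(a(y')-a(y)+b(y)-b(y')\big)=v(y')-v(y).$$
Hence $g+v$ is increasing. Finally, $0\le g\le2\Lambda$. □

Let $\tau_0=\sqrt{n/\log n}$, and let $\Omega_n$ be the event
$$\sum_{i=1}^n(|Y_i|-\tau_0)_+\le(c_0+2)\sqrt{n\log n}.$$

**Lemma 2.** *Let the $\xi_i$ be identically distributed and NA, with $EY^2\le c_0$. Then $P(\Omega_n^c)\le\pi_n$.*

*Let $\mathcal G$ be a finite set of triples $(W,x,r)$, with each $W$ as in Lemma 1 and with Lipschitz constant $\Lambda_W$. Put $s=\log|\mathcal G|+3\log n$. On $\Omega_n$, outside an event of probability $Cn^{-3}$,*
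$$|\Delta_{U,W}(x,r)|\le C\Lambda_W\sqrt{ns}\qquad\text{for all }U\text{ and all }(W,x,r)\in\mathcal G.$$

**Proof.** The means of the two sums $\sum_i(Y_i^\pm-\tau_0)_+$ add up to at most $c_0n/\tau_0=c_0\sqrt{n\log n}$. Within each sum the covariances are nonpositive. By Chebyshev's inequality, each sum exceeds its mean by more than $\sqrt{n\log n}$ with probability at most $E(Y^\pm-\tau_0)_+^2/\log n$. Adding these probabilities proves the first claim.

Let $f$ be continuous and monotone, with $0\le f\le M$. By (2) and induction,
$$E\prod_ie^{\lambda f(\xi_i)}\le\prod_iEe^{\lambda f(\xi_i)}\qquad(\lambda\in\mathbb R).$$
Thus the usual proof of Bernstein's inequality applies (see also [22]):
$$P\Big(\Big|\sum_if(\xi_i)-nEf\Big|>\sqrt{2nt\,Ef^2}+Mt\Big)\le2e^{-t}.\tag{7}$$

Put $\tau=\sqrt{n/s}\le\tau_0$ and $U'=\min\{U,\tau\}$. With $g,v,\Lambda$ as in Lemma 1, write
$$U'g=\begin{cases}U'(g+v)-U'v,&U=1\text{ or }Y^+,\\ U'(6\Lambda-v)-U'(6\Lambda-g-v),&U=Y^-.\end{cases}$$
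Each term on the right is nonnegative and monotone. It is bounded by $6\Lambda\tau$ and has second moment at most $36c_0\Lambda^2$. Apply (7) with $t=s$ and take a union bound. Outside an event of probability $Cn^{-3}$, all centered sums of the functions $U'g$ are at most $C\Lambda\sqrt{ns}$ in absolute value.

For the remainder, we have $0\le(U-U')g\le2\Lambda(U-U')$ and $nE(U-U')\le c_0n/\tau=c_0\sqrt{ns}$. Split
$$U-U'=\big(\min\{U,\tau_0\}-\min\{U,\tau\}\big)+(U-\tau_0)_+.$$
The first part is monotone and bounded by $\tau_0$. By (7) with $t=3\log n$, its sum is at most $C\sqrt{ns}$ outside an event of probability $2n^{-3}$. The sum of the second part is at most $C\sqrt{ns}$ on $\Omega_n$. □

**Lemma 3.** *Let Assumption 6 hold, let $x\in S$ and let $2r\le r_0$. Suppose that $0\le W\le c_0$, that $W$ vanishes on $[2,\infty)$, and that $nP(W(d(\chi,x)/r)\ne0)\le8k$. Then for $s>0$,*
$$P\big(|\Delta_{U,W}(x,r)|>C(\sqrt{ks}+s)\big)\le2e^{-s}.$$

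**Proof.** We use the following case of [16, Theorem 1(i)]. Let $G_1,\dots,G_n$ be jointly Gaussian standard normal vectors whose joint covariance matrix is at most $2\,\mathrm{Id}$. Then for nonnegative measurable $f_i$,
$$E\prod_if_i(G_i)\le\prod_i\big(Ef_i(G_i)^2\big)^{1/2}.\tag{8}$$

Keep finitely many columns of the array. Its covariance matrix is $\mathrm{Id}-A$, where $A$ has nonnegative entries and $\mathrm{Id}-A$ is positive semidefinite. For a vector $z$, let $z_*$ be the vector of absolute values of its entries. Then
$$-z^\top Az\le z_*^\top Az_*\le|z|^2.$$
So the covariance matrix is at most $2\,\mathrm{Id}$, and (8) applies. It extends to infinite rows: replace $f_i(G_i)$ by its conditional expectation given the first entries of row $i$, and use martingale convergence, Fatou's lemma and Jensen's inequality.

Let $X=UW(d(\chi,x)/r)$. The exponential moment condition gives $E[X^2e^{2|\lambda|X}]\le Ck/n$ for $|\lambda|\le c$. Hence $Ee^{2\lambda X}\le\exp(2\lambda EX+C\lambda^2k/n)$. By (8),
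$$Ee^{\lambda\Delta_{U,W}(x,r)}\le e^{C\lambda^2k}\qquad(|\lambda|\le c).$$
Chernoff's bound finishes the proof. □

The next lemma is deterministic and needs some notation. Fix $k$ and $\rho\in[1/n,1]$. Write $h=h_k$, $D=D_k$ and $\kappa=c_0^2$, and suppose that $2\kappa h\le r_0$. Put
$$\delta=\frac1{8D(h/(2\kappa))}.$$
By Assumption 2(ii), $c/D\le\delta\le1/(8D)$, and
$$\varphi_x((1+8\delta)r)\le2\varphi_x(r)\qquad\big(x\in S,\ h/(2\kappa)\le r\le r_0\big).\tag{9}$$

Call $(x,r)$ *admissible* if $x\in S$ and $k/4\le n\varphi_x(r)\le4k$. Assumption 2(i) gives
$$n\varphi_x(h/\kappa)<k/4,\qquad n\varphi_x(\kappa h)>4k.$$
So admissible radii lie in $[h/\kappa,\kappa h]$. By continuity, the values $k/4$ and $4k$ are both attained for each $x$.

Partition $S$ into at most $e^{\Psi_S(\rho h)}$ sets of diameter at most $2\rho h$. Partition $[h/\kappa,\kappa h]$ into intervals of length at most $\rho h$. Choose one admissible pair from each product cell that contains one. The resulting set $\mathcal N$ satisfies
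$$|\mathcal N|\le Cn\,e^{\Psi_S(\rho h)}.\tag{10}$$

For $j\in\{-2,0,2\}$, let $V_j$ equal $1$ on $[0,1+j\delta]$, equal $0$ on $[1+(j+1)\delta,\infty)$, and be linear in between.

Fix $0<\eta\le\delta$. If $\alpha=1$, put $K_\eta=K$ and $J_\eta=0$. If $\alpha<1$, define them as follows.

* $K_\eta$ equals $K$ on $[0,1-\eta]$, equals $0$ on $[1,\infty)$, and is linear in between.
* $J_\eta$ equals $c_0\eta^\alpha$ on $[1-\eta,1]$, equals $0$ outside $(1-2\eta,1+\eta)$, and is linear in between.

In both cases $|K-K_\eta|\le J_\eta$, and both functions are $c_0\eta^{\alpha-1}$-Lipschitz.

**Lemma 4.** *Let Assumptions 1–5 hold. Suppose that on $\mathcal N$, for all $U$,*
$$|\Delta_{U,V_j}|\le e_1k\quad(j=-2,0,2),\qquad|\Delta_{U,K_\eta}|+|\Delta_{U,J_\eta}|\le e_2k.$$
*If $e_1+D\rho\le c$, then*
$$\sup_{x\in S}|\hat m_k(x)-m(x)|\le C\Big(h^\beta+D^\alpha\big(e_2+\eta^{\alpha-1}\rho+D\eta^{1+\alpha}\big)\Big).$$

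**Proof.** *Step 1: extension from $\mathcal N$.* Let $(x,r)$ be admissible, with representative $(x',r')\in\mathcal N$. Put $u=d(y,x)/r$ and $u'=d(y,x')/r'$. If $\min\{u,u'\}\le2$, the triangle inequality gives $|u-u'|\le4\kappa\rho\le\delta$. Thus, for any $\Lambda$-Lipschitz $W$ that vanishes on $[1+\delta,\infty)$,
$$|W(u)-W(u')|\le4\kappa\rho\Lambda\,V_2(u').$$
By (9) and Assumption 5, $nE[UV_2(d(\chi,x')/r')]\le8c_0k$. The corresponding sample sum is at most $(8c_0+e_1)k$. Therefore
$$|\Delta_{U,W}(x,r)-\Delta_{U,W}(x',r')|\le C\Lambda\rho k.\tag{11}$$

*Step 2: the random radius.* By (11), $|\Delta_{1,V_0}|$ and $|\Delta_{1,V_{-2}}|$ are at most $k/16$ at every admissible pair. Let $M_x(r)$ count the $\chi_i$ in $B(x,r)$. Since $(1-2\delta)(1+8\delta)\ge1$, inequality (9) gives
$$\tfrac12n\varphi_x(r)-\tfrac k{16}\le M_x((1-\delta)r)\le M_x(r)\le2n\varphi_x(r)+\tfrac k{16}.\tag{12}$$
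Hence $M_x(r)<k$ when $n\varphi_x(r)=k/4$, and $M_x(r)\ge k$ when $n\varphi_x(r)=4k$. It follows that $(x,H)$ is admissible, where $H=H_{n,k}(x)$.

Applying (12) at $r=H$ gives $M_x((1-\delta)H)\ge k/16$. With $K_i=K(d(\chi_i,x)/H)$, we obtain
$$\sum_iK_i\ge c\,D^{-\alpha}k.\tag{13}$$

*Step 3: the kernel.* Let $(x,r)$ be admissible. If $\alpha<1$, apply Assumption 2(iii) at radius $(1-2\eta)r$, and note that $(1+4\eta)(1-2\eta)\ge1+\eta$. This gives
$$nE\big[UJ_\eta(d(\chi,x)/r)\big]\le C\eta^\alpha(D\eta+h^\beta)k.$$
The same bound is trivial for $\alpha=1$. Since $|K-K_\eta|\le J_\eta$, inequality (11) yields
$$|\Delta_{U,K}(x,r)|\le Ck\big(e_2+\eta^{\alpha-1}\rho+D\eta^{1+\alpha}+\eta^\alpha h^\beta\big).\tag{14}$$

*Step 4: conclusion.* For every admissible pair, Assumption 4 gives
$$\big|nE[(Y-m(x))K(d(\chi,x)/r)]\big|\le c_0r^\beta\,nEK(d(\chi,x)/r).$$
Evaluate these deterministic functions of $r$ at $r=H$. Since $m$ is bounded on $S$,
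$$\Big|\sum_i(Y_i-m(x))K_i\Big|\le Ch^\beta\sum_iK_i+C\max_U|\Delta_{U,K}(x,H)|.$$
Divide by $\sum_iK_i$, and use (13), (14) and $D\eta\le1$. □

We now construct the samples for Theorem 3. Put
$$Q=[1/4,3/4]^q,\qquad Q^-=[0,1/4)^q,\qquad Q^+=(3/4,1]^q.$$
Let $\mu$ be the uniform law on $[0,1]^q\times\{-1,1\}$. Let $\psi_1,\dots,\psi_N$, $N\ge2$, be measurable functions that vanish outside $Q$ and satisfy $\sum_j|\psi_j|\le1/2$. Suppose that
$$\sum_{j=1}^N\Big|\int\psi_jg\,dx\Big|\le w\operatorname{osc}_Qg\tag{15}$$
for every bounded measurable increasing $g$, where $\operatorname{osc}$ denotes supremum minus infimum.

Put $L=\sqrt{\log N}$ and $\omega(z)=\cosh^{-2}z$. Fix a smooth, odd, increasing function $\vartheta$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define
$$p_{z,\theta}(x,y)=1+y\,\omega(z)\sum_{j=1}^N\vartheta(\theta_j/L)\psi_j(x)+\tanh(z)\big(I_{Q^+\times\{1\}}-I_{Q^-\times\{-1\}}\big)(x,y).$$
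This is a probability density with respect to $\mu$, and it is bounded by $2$.

Let $Z_1,\dots,Z_n$ be jointly Gaussian standard normal variables with pairwise covariance $-1/n$. Let $\theta\in\mathbb R^N$ be an independent Gaussian vector with identity covariance and arbitrary mean. Given $(Z,\theta)$, draw the $\xi_i$ independently with densities $p_{Z_i,\theta}$.

The $\xi_i$ are identically distributed, $\chi$ is uniform, and
$$m=E\omega(Z_1)\sum_jE\vartheta(\theta_j/L)\,\psi_j.\tag{16}$$
Even conditionally on $(Z,\theta)$, each $\chi_i$ has density $1$ on $Q$.

**Lemma 5.** *If $w\le c\min\{1,L/\sqrt n\}$, with $c$ small enough, then this sample satisfies (2) for all bounded measurable increasing $f,g$.*

**Proof.** Let $F(z,\theta)$ and $\tilde F(z,\theta)$ be the conditional expectations of $f$ and $g$. Both are smooth with bounded derivatives. By conditional independence, the covariance in (2) equals $\operatorname{Cov}(F,\tilde F)$.

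Fix $(z,\theta)$ and $i\in I$. Let $f_i$ be obtained from $f$ by integrating out all arguments except the $i$th. Then $f_i$ is increasing. Put
$$\Gamma_i=\int_{Q^+\times\{1\}}f_i\,d\mu-\int_{Q^-\times\{-1\}}f_i\,d\mu,\qquad\gamma_{ij}=\int y\,\psi_j(x)f_i(x,y)\,d\mu.$$
Every point of $Q\times\{-1,1\}$ lies above $Q^-\times\{-1\}$ and below $Q^+\times\{1\}$. Therefore
$$\Gamma_i\ge\tfrac12\,4^{-q}\operatorname{osc}_{Q\times\{-1,1\}}f_i.$$
By (15), $\sum_j|\gamma_{ij}|\le w'\Gamma_i$, where $w'=2\cdot4^qw$.

Since $\tanh'=\omega$ and $|\omega'|\le2\omega$, for $w'\le1/4$ we have
$$\partial_{z_i}F=\omega(z_i)\Gamma_i+\omega'(z_i)\sum_j\vartheta(\theta_j/L)\gamma_{ij}\ge\tfrac12\omega(z_i)\Gamma_i\ge0.$$
Consequently, if $c$ is small,
$$|\nabla_\theta F|\le\frac{\|\vartheta'\|_\infty w'}{L}\sum_{i\in I}\omega(z_i)\Gamma_i\le\frac1{\sqrt n}\sum_{i\in I}\partial_{z_i}F.\tag{17}$$
The same bounds hold for $\tilde F$, with $I'$ in place of $I$.

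Let $V=(Z,\theta)$ have covariance matrix $\Sigma$. The Gaussian covariance identity [18] states that
$$\operatorname{Cov}(F(V),\tilde F(V))=\int_0^1E\big\langle\Sigma\nabla F(V),\nabla\tilde F(V_t)\big\rangle\,dt,$$
where $V_t$ is a copy of $V$, jointly Gaussian with it, with cross-covariance $t\Sigma$. As $I$ and $I'$ are disjoint, the inner product equals
$$-\frac1n\sum_{i\in I}\partial_{z_i}F(V)\sum_{j\in I'}\partial_{z_j}\tilde F(V_t)+\big\langle\nabla_\theta F(V),\nabla_\theta\tilde F(V_t)\big\rangle.$$
This is nonpositive by (17). □

**Proof of Theorem 1.** For each $k$ in the stated range, choose $\rho$ such that
$$a:=\rho+\sqrt{n(\Psi_S(\rho h)+\log n)}/k\le2a_k.$$
Put $\eta=\sqrt{a/D}$. Since $Da\le2c$ and $c$ is small, $\eta\le\delta$.

Apply Lemma 2 to the functions $V_{-2},V_0,V_2,K_\eta,J_\eta$ and the pairs in $\mathcal N$. By (10), $\sqrt{ns}\le Cka$. Thus the hypotheses of Lemma 4 hold with $e_1=CDa$ and $e_2=C\eta^{\alpha-1}a$. Since $\rho\le a=D\eta^2$, the error is at most
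$$C\big(h^\beta+(D\eta)^{1+\alpha}\big)=C\big(h^\beta+(Da)^{(1+\alpha)/2}\big).$$
The event $\Omega_n$ does not depend on $k$. The other exceptional events have total probability at most $n\cdot Cn^{-3}$. □

**Proof of Corollary 1.** By the preceding proof, it suffices to consider $\Omega_n$. This event holds whenever $\sum_{i\le n}Y_i^2\le(c_0+2)n$.

The strong law of large numbers holds for integrable, identically distributed, pairwise negatively quadrant dependent variables [23]. Applying it to $(Y_i^+)^2$ and to $(Y_i^-)^2$ shows that $\Omega_n$ holds eventually, almost surely. The Borel–Cantelli lemma handles the other exceptional events.

Finally, the sum of $1/\log n$ over those $n\ge3$ with $n/\log n<Y^2$ is at most $CY^2$. Hence $\sum_n\pi_n\le CEY^4$. □

**Proof of Theorem 2.** Choose $\rho$ such that
$$b:=\sqrt\rho+\sqrt{(\Psi_S(\rho h)+\log n)/k}\le2b_k,$$
and put $\eta=\sqrt{\rho/D}\le\delta$. By (9), Lemma 3 applies to all five functions at every pair of $\mathcal N$.

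Take $s=\log|\mathcal N|+3\log n$. Outside an event of probability $Cn^{-3}$, the hypotheses of Lemma 4 hold with $e_1,e_2\le Cb$. The error is therefore at most
$$C\big(h^\beta+D^\alpha b+(D\rho)^{(1+\alpha)/2}\big)\le C(h^\beta+Db).$$
A union bound over $k$ completes the proof. □

**Proof of Theorem 3.** Let $\mathbf 1=(1,\dots,1)$. For small $h>0$, put
$$N=\lfloor1/(12h)\rfloor,\qquad x_j=(1/3+4jh)\mathbf 1,\qquad C_j=x_j+[-2h,2h]^q\quad(1\le j\le N).$$
Then $x_j\in S$ and $C_j\subset Q$. The top corner of $C_j$ is the bottom corner of $C_{j+1}$, so for increasing $g$,
$$\sum_j\operatorname{osc}_{C_j}g\le\operatorname{osc}_Qg.\tag{18}$$

*Part (i).* Choose $h$ so that a ball of radius $h$ has volume $k/n$. It suffices to attain each of the two terms separately, and to use the better example for each $n$.

For the first term, take independent observations with $Y=\min\{1,|\chi-x_0|^\beta\}$, where $x_0$ is the center of the cube. Then $H_{n,k}(x_0)/h\to1$ in probability. With probability tending to one, at least $ck$ observations lie at distance between $h/4$ and $h/2$ from $x_0$. The denominator of (3) is at most $c_0k$. Hence $\hat m_k(x_0)\ge ch^\beta$, while $m(x_0)=0$.

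If $k>n^{4/5}$, the first term dominates the second, because $\beta/q\le1/2$. We may therefore assume $k\le n^{4/5}$, so that $L^2\asymp\log n$. With a small constant $c_1$, put
$$\eta=c_1\min\{1,\sqrt{n\log n}/k\}^{1/2}.$$
Fix a unit vector $e\perp\mathbf 1$, and define
$$A=\Big\{x:(1-2\eta)h\le|x|\le(1-\eta)h,\ \Big|\frac x{|x|}-e\Big|\le\frac1{8\sqrt q}\Big\},\qquad A'=A+6\eta he.$$
The volume of $A$ is of order $\eta h^q$. Points of $A'$ have norm at least $(1+\eta)h$ and less than $2h$. Set
$$\psi_j=\tfrac12\big(I_{x_j+A}-I_{x_j+A'}\big).$$

We verify (15). Let $R_t$ be the rotation through angle $t$ in the plane spanned by $e$ and $\mathbf 1$, turning $e$ towards $\mathbf 1$. Its velocity at $he$ is $h\mathbf 1/\sqrt q$. At any point within distance $h/(2\sqrt q)$ of $he$, every coordinate of the velocity is therefore at least $h/(2\sqrt q)$.

Put $t_0=12\sqrt q\,\eta$. For small $c_1$, the points $R_tx$ with $x\in A$ and $|t|\le t_0$ stay in that neighborhood. Hence
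$$R_{-t_0}x\le x-6\eta h\mathbf 1,\qquad x+6\eta h\mathbf 1\le R_{t_0}x\qquad(x\in A).$$
Both $x$ and $x+6\eta he$ thus lie between $R_{-t_0}x$ and $R_{t_0}x$. For increasing $g$, it follows that
$$2\Big|\int\psi_jg\Big|\le\int_{x_j+R_{t_0}A}g-\int_{x_j+R_{-t_0}A}g\le\operatorname{vol}(R_{t_0}A\setminus R_{-t_0}A)\operatorname{osc}_{C_j}g.$$
The two rotated sets have the same radial range, of length $\eta h$. Their angular parts are equal spherical caps whose centers are $O(\eta)$ apart. So the last volume is at most $C\eta^2h^q$. By (18), condition (15) holds with
$$w=C\eta^2h^q\le Cc_1^2\sqrt{\log n/n}.$$
Lemma 5 applies when $c_1$ is small. Take $\theta$ centered, so that $m=0$ by (16).

We have $NP(\theta_1\ge L)\ge c\sqrt N/L\to\infty$. So, with probability tending to one, there is a first index $j_*$ with $\theta_{j_*}\ge L$. Also $\operatorname{Var}(\sum_iZ_i^2)\le2n+2$. So, with probability tending to one, $\sum_iZ_i^2\le2n$, and then at least $n/2$ indices satisfy $|Z_i|\le2$.

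Condition on such a value of $(Z,\theta)$, and put $x=x_{j_*}$. The numbers of observations in subsets of $Q$ are binomial, and $\eta^2k\to\infty$. By Chebyshev's inequality, the following both hold with probability tending to one:

* $(1-\eta/2)h\le H_{n,k}(x)\le(1+\eta/2)h$;
* at least $c\eta k$ indices satisfy $|Z_i|\le2$ and $\chi_i\in x+A$.

Now condition also on the covariates. The responses are independent. Within $B(x,H_{n,k}(x))$, their means equal $\omega(Z_i)/2$ on $x+A$ and $0$ elsewhere, because this ball misses $x+A'$. Observations in $x+A$ have kernel weight at least $c\eta^\alpha$.

The numerator of (3) therefore has conditional mean at least $c\eta^{1+\alpha}k$ and conditional variance at most $c_0^2k$. Moreover,
$$\eta^{1+\alpha}\sqrt k\ge\eta^2\sqrt k=c_1^2\min\big\{\sqrt k,\sqrt{n\log n/k}\big\}\to\infty.$$
The denominator is at most $c_0k$. Thus $\hat m_k(x)\ge c\eta^{1+\alpha}$ with probability tending to one, which proves (i).

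*Part (ii).* Take $h=c_1(\log n/n)^{1/(2\beta+2q)}$, and put
$$T(x)=\tfrac12(h-|x|)_+^\beta,\qquad\psi_j(x)=T(x-x_j+h\mathbf 1)-T(x-x_j-h\mathbf 1).$$
Each $\psi_j$ is supported in $C_j$, has integral zero, and is $\beta$-Hölder with constant $1$. By (18), condition (15) holds with $w=Ch^{q+\beta}$. Lemma 5 applies for small $c_1$.

Let $P_l$ be the law of the sample when $\theta$ has mean $L$ in coordinate $l$ and mean $0$ elsewhere. Let $P_0$ correspond to centered $\theta$. By (16), the regression function under $P_l$ is $\lambda\psi_l$, where $c\le\lambda\le1$ for large $n$. These $N$ laws belong to $\mathcal P_n$, and their regression functions are $ch^\beta$-separated on $S$.

By the data processing inequality, the Kullback–Leibler divergence of $P_l$ from $P_0$ is at most $L^2/2$. Fano's inequality [24] shows that every rule for identifying $l$ has maximal error probability at least
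$$1-\frac{L^2/2+\log2}{\log N}\ge\frac13$$
for large $n$. An estimator with error below half the separation would identify $l$. This proves (ii).

*Part (iii).* Choose large integers $n_1<n_2<\cdots$ with $n_{l-1}\le\sqrt{n_l}$, and put $n_0=0$. Take independent samples of sizes $n_l$ from the second construction in (i), with $k=\lceil3\log^2n_l\rceil$. For $n_{l-1}<i\le n_l$, let $\xi_i$ be the $i$th member of the $l$th sample. A union of independent NA families is NA, by conditioning on one family at a time. Each $\xi_i$ has law $\mu$.

Let $n=n_l$. The first $n$ terms differ from the $l$th sample in at most $\sqrt n$ positions. The probability that a removed or inserted covariate lies in $B(x_{j_*},2h)$ is $O(k/\sqrt n)$. Since $\eta=c_1$ here, part (i) gives $\sup_S|\hat m_k|\ge c$ with probability tending to one.

It remains to bound $s_n^2$. In [14] it is the largest of four sums of the form
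$$\sum_{i,j\le n}|\operatorname{Cov}(g(\xi_i),g(\xi_j))|.$$
Here $g$ is a ball indicator or a kernel weight divided by its mean, possibly multiplied by $Y$. In each case $|g|\le C(n/k)I_B(\chi)$ for a ball $B\subset Q$ of radius $Ch$. In particular, $\int|g|\,d\mu\le C$ and $\int g^2d\mu\le Cn/k$.

The diagonal terms contribute $O(n^2/k)$. Pairs from different blocks contribute zero. There are at most $n$ pairs within earlier blocks. Each contributes $O(1)$, because its joint density with respect to $\mu\otimes\mu$ is at most $4$.

For distinct $i,j$ in the last block, the covariance equals $\operatorname{Cov}(\bar g(Z_i,\theta),\bar g(Z_j,\theta))$, where
$$\bar g(z,\theta)=\omega(z)\sum_{j'}\vartheta(\theta_{j'}/L)\int y\,\psi_{j'}\,g\,d\mu.$$
The ball $B$ meets only $O(1)$ of the cubes. Hence $\bar g$ is bounded, and it vanishes outside an event of probability at most
$$CP(|\theta_1|>L/2)\le CN^{-1/8}.$$
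Since $N\asymp\sqrt n/\log n$, each such covariance is $o(1/k)$. Altogether $s_n^2=O(n^2/k)$. □

## 5. Conclusions and Future Research

Under the stated regularity conditions, negative association alone gives uniform rates for kNN regression with $L^p$-valued covariates. For Euclidean designs of dimension at least two, the worst case requires more than order $\sqrt{n\log n}$ neighbors, and the exponent of the rate depends on the kernel. For Gaussian curves with a polynomial small ball exponent, the optimal rate is the same as under independence.

Three questions remain. The proof of Lemma 1 uses the structure of $L^p$ norms, and we do not know the rate in general ordered normed spaces. We have not shown that the factor $D_k$ in Theorems 1 and 2 is necessary. Finally, our lower bounds use finite exchangeable samples and one nonstationary sequence, so a fixed stationary NA sequence might allow a smaller error.

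## Abbreviations

NA: negatively associated. kNN: k-nearest neighbor.
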